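# Quick-Draw Bandits on Almost Every Payout: Sharp Logarithmic Rates in Stationary and Nonstationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quick-Draw policy of Everett et al. was introduced with a regret bound of order $\sqrt T\ln^2T$ for Lipschitz payouts. The constant in that bound grows with the horizon, and no policy attains this rate on all Lipschitz payouts. We determine the best rate attainable on *almost every* payout, in the sense of prevalence, up to powers of $\ln\ln T$. For arms in $[0,1]^d$, it is $\sqrt T(\ln T)^{d/4}$ in stationary environments and $T^{2/3}(\ln T)^{d/6}$ under Lipschitz drift. We also find it for every Hölder drift of exponent below one. A localized form of Quick-Draw attains these rates and keeps the minimax exponent on every payout. The matching lower bounds hold for all policies. In particular, $\sqrt T\ln^2T$ is attainable almost everywhere when $d\le7$, and unattainable when $d\ge9$.

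## 1 Introduction

In a multi-armed bandit problem, a policy repeatedly chooses an arm $x_t$ from a set $\mathcal X$ and sees a noisy payout $y_t$ for that arm alone. Round $t$ of $T$ takes place at time $\theta_t=t/T$, and $\mu(x,\theta)$ denotes the mean payout. The policy tries to minimize the cumulative regret
$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_x\mu(x,\theta_t)-\mu(x_t,\theta_t).$$

When the arms are too many to try, one usually assumes that $\mu$ is Lipschitz in $x$. When the environment drifts, one makes a similar assumption in time. Everett, Lu, Raff, Camacho and Holt [8] designed the Quick-Draw policy for this setting. Their main theorem states that on stationary payouts, with probability $1-\delta$,
$$R_T=\mathcal O\big((\rho^2+\ell_x^{-2})\sqrt T\ln^2(2T^2/\delta)\big),$$
where $\rho$ and $\ell_x$ are hyperparameters. Its hypothesis on $\ell_x$ forces $\rho^2+\ell_x^{-2}\ge T$, so the bound exceeds $T$. Retuning cannot give the advertised rate, because the minimax regret on $[0,1]^d$ has exponent $(d+1)/(d+2)$ [11, 12].

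The minimax bound leaves open what can be guaranteed outside a negligible set of payouts. This manuscript answers that question, including the exact power of $\ln T$, with and without drift.

| Environment | Known rate for every payout, up to logarithms | Optimal rate for almost every payout, up to powers of $\ln\ln T$ |
|---|---|---|
| Stationary | $T^{(d+1)/(d+2)}$ | $\sqrt T(\ln T)^{d/4}$ |
| Lipschitz in time | $T^{(d+2)/(d+3)}$ | $T^{2/3}(\ln T)^{d/6}$ |
| $\beta$-Hölder in time, $p=2+1/\beta$ | $T^{1-1/(d+p)}$ | $T^{1-1/p}(\ln T)^{d/(2p)}$ |

No assumption is made on the shape of the payout near its maximum. The dimension leaves the exponent of $T$, but no policy can remove it from the exponent of $\ln T$.

## 2 Review of Existing Methods

For stationary payouts, the zooming algorithm [12] and hierarchical optimistic optimization [4] have regret $\tilde{\mathcal O}(T^{(d_z+1)/(d_z+2)})$. Here $d_z\le d$ measures the size of the near-optimal sets. Bull [5] obtains nearly square-root regret under conditions on the shape of the maxima. Potfer and Perchet [16] refine the zooming bound to an integral over level sets. These results take the geometry of the near-optimal sets as given. Our task is to determine that geometry for almost every payout.

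For drifting payouts, contextual zooming [17] with time as the context gives the last two entries of the middle column above. Nguyen, Gaucher and Vernade [15] adapt to unknown non-stationarity. Akhtar, Roy and Gujar [1] obtain the minimax exponent $(2\beta+1)/(3\beta+1)$ for $d=1$ when the gaps drift with Hölder exponent $\beta\le2$.

Particular random payouts are known to be easier than the worst case. Brownian motion has few near-optimal points [9] and admits nearly square-root Bayesian regret [19]. Those results concern a single prior. We use the translation-invariant notion of "almost every" due to Christensen [6] and to Hunt, Sauer and Yorke [10]. As in smoothed analysis [18], it requires one random perturbation to work around every base function.

Our proofs borrow several ideas. Random weights were used to isolate an optimum in [14], and the version with exponential shifts that we need appears in [13]. Nested hidden bumps are the method of [12] for proving lower bounds on a fixed instance. Finding a nearly affine scale of a Lipschitz function by a pigeonhole or square-sum argument is the theme of quantitative differentiation [3, 7]. The new steps are a cancellation of gradients at the maximizer of an arbitrary function (Lemma 2), and a construction that steers the maximizer of an unknown function to a nearly flat region (Lemma 4). These two steps fix the logarithmic exponent.

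## 3 The Localized Quick-Draw Bandit Policy

Let $\mathcal X\subseteq[0,1]^d$ be nonempty and compact, with the Euclidean distance. Finite sets are allowed. We observe $y_t=\mu(x_t,\theta_t)+\varepsilon_t$. Given $x_t$ and the past, the noise satisfies $\mathbb E e^{a\varepsilon_t}\le e^{a^2\rho^2/2}$ for all real $a$, where $\rho>0$.

For $\beta\in(0,1]$, let $\mathrm{Lip}_\beta$ be the Banach space of functions on $\mathcal X\times[0,1]$ that are Lipschitz for the metric $|x-x'|+|\theta-\theta'|^\beta$. Its norm $\|\cdot\|$ is the supremum norm plus the Lipschitz constant. We write $\beta=\infty$ for the stationary case: $\mathrm{Lip}_\infty$ consists of the Lipschitz functions of $x$ alone, and $1/\infty=0$. Throughout, $p=2+1/\beta$.

A *payout* is a function in $\mathrm{Lip}_\beta$ with values in $[0,1]$ and Lipschitz constant at most $L>0$.

### 3.1 Stationary reward setting

A *cell* $Q$ of depth $j$ is a closed dyadic subcube of $[0,1]^d$ of side $h_Q=2^{-j}$ that meets $\mathcal X$. Its arms are the points of $\mathcal X$ in it, and $x_Q$ is its center. We apply the estimator of [8] to the rounds $s$ in which $Q$ was selected:
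$$\hat\sigma_s^2=\rho^2+\frac{|x_s-x_Q|^2}{\ell_x^2},\qquad \hat\Sigma_Q^2=\Big(\sum_s\hat\sigma_s^{-2}\Big)^{-1},\qquad \hat\mu_Q=\hat\Sigma_Q^2\sum_s\frac{y_s}{\hat\sigma_s^2}.$$
A cell is split once its uncertainty falls below its side.

### 3.2 Non-stationary reward setting

A *slab* of depth $j$ is a half-open dyadic subinterval of $(0,1]$ of length $2^{-\lceil j/\beta\rceil}$. A cell is now a cube as above times a slab of the same depth. We add $(\theta_s-\theta_Q)^2/\ell_t^2$ to $\hat\sigma_s^2$, where $\theta_Q$ is the midpoint of the slab. When $\beta=\infty$, each depth has a single slab, so the following algorithm covers both settings.

**Algorithm 1.** Set $b=1+L(\sqrt d+1)$ and fix confidence levels $\delta_j\in(0,1/2]$. Initially only the cell of depth $0$ is active, with index $+\infty$. In round $t$:

1. Among the active cells whose slab contains $\theta_t$, select a cell $Q$ of largest index. Let $j$ be its depth.
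2. If $Q$ is the $i$-th distinct cell of this depth and slab to be selected, call $i$ its *rank* and set $\gamma_Q=\sqrt{2\ln(i^2/\delta_j)}$.
3. Play any arm of $Q$, and update $\hat\mu_Q$ and $\hat\Sigma_Q$.
4. If $\gamma_Q\hat\Sigma_Q\le h_Q$, split $Q$: replace it by its subcells of depth $j+1$, and give each the index $\hat\mu_Q+bh_Q$.

### 3.3 Interpreting the hyperparameters

Any fixed $\ell_x,\ell_t>0$ will do, since they affect only constants. Unless stated otherwise, we take
$$\delta_j=\tfrac12\min\{1,\,4^jT^{-2/p}\}.$$
As in MOSS [2], less confidence is required at scales where an error is cheap. Together with the ranks, this avoids a union bound that would cost a power of $\ln T$.

### 3.4 Comparison with Quick-Draw and zooming

The original policy pools all observations, whereas Algorithm 1 pools them only within a cell. This makes it a variant of (contextual) zooming [4, 12, 17], and we claim no novelty for that design. An observation changes two running sums, and a split creates a bounded number of cells. With priority queues, the amortized cost on $[0,1]^d$ is $\mathcal O(\ln T)$ per round.

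## 4 Regret Bounds

Below, $C$ denotes constants depending only on $d,\beta,L,\rho,\ell_x,\ell_t$. They do not depend on $\mathcal X$, and hence not on the number of arms. All proofs are in the appendix.

We begin with a concentration inequality. For a slab $I$ of depth $j$, let $Z_{j,I}$ be the least nonnegative number such that every split cell $Q$ of this depth and slab satisfies $|\mu-\hat\mu_Q|\le bh_Q+Z_{j,I}$ throughout $Q$. Here $\hat\mu_Q$ is the estimate at the moment of splitting.

**Theorem 1.** *For all $u\ge0$, $\ \mathbb P(Z_{j,I}>u2^{-j})\le4\delta_je^{-u}$.*

This controls the regret of one round. Let $Z_t$ be the supremum of $Z_{j,I}$ over the slabs of all depths that contain $\theta_t$.

**Lemma 1.** *If $Q$ is selected in round $t$, then $r_t\le4bh_Q+2Z_t$.*

It remains to count near-optimal cells. For continuous $f$ on $\mathcal X$, call $x$ *$r$-optimal* if $f(x)\ge\max f-r$. Let $N_j(f)$ be the number of closed dyadic cubes of side $2^{-j}$ that contain a $2^{-j}$-optimal point. It can be as large as $2^{jd}$. Put
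$$\psi(j)=(j+3)^{d/2}\ln^{8d}(j+3),\qquad A(f)=\max\Big\{3,\ \sup_{j\ge0}\frac{N_j(f)}{\psi(j)}\Big\},\qquad \bar A(\mu)=\int_0^1A(\mu(\cdot,\theta))^2\,d\theta.$$

A Borel subset of a Banach space is *shy* if some compactly supported probability measure gives mass zero to all its translates. Subsets of such sets are also called shy, and *almost every* means outside a shy set. In finite dimension, the shy sets are the Lebesgue null sets. In general, countable unions of shy sets are shy and nonempty open sets are not [10]. The set of payouts has nonempty interior, so it is not shy.

**Theorem 2.** *For each $\lambda\in(0,1]$ there is a random $g\in\mathrm{Lip}_\infty$, with $\|g\|\le\lambda$ and compactly supported law, such that for every continuous $f$ and every integer $l\ge1$,*
$$\mathbb P\big(A(f+g)>C\lambda^{-d}l^{8d}\big)\le2^{-l}.$$
*Consequently, $\bar A(\mu)<\infty$ for almost every $\mu\in\mathrm{Lip}_\beta$.*

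The difficulty lies in the exponent $d/2$ of $\psi$. Dividing a Lipschitz budget evenly among $J$ scales gives each a slope of $1/J$, and leads to a count of order $J^d$. We give each scale a slope of about $1/\sqrt J$. The sum then exceeds the budget, but its gradients cancel at the maximizer. This lets us cut the sum down to a Lipschitz function without changing the maximum.

Combining these results gives the regret bound. Define
$$\mathcal R(T)=T^{1-1/p}(\ln T)^{d/(2p)}.$$

**Theorem 3.** *Let $T\ge16$. Algorithm 1 has the following guarantees.*

*(a) For every payout, $\ \mathbb ER_T\le CT\,(\ln T/T)^{1/(d+p)}$.*

*(b) For every payout with $\bar A(\mu)<\infty$, and hence for almost every payout,*
$$\mathbb ER_T\le C\bar A(\mu)\,\mathcal R(T)\,(\ln\ln T)^{5d}.$$

*(c) In the stationary case, let $\delta\in(0,1)$ and use $\delta_j=\delta/(8(j+1)^2)$, which does not involve the horizon. With probability at least $1-\delta$, for all $T\ge16$ at once,*
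$$R_T\le C\bar A(\mu)\sqrt{T\ln(e/\delta)}\,(\ln T)^{d/4}(\ln\ln T)^{5d}.$$

Finally, neither the power of $T$ nor the power of $\ln T$ can be lowered.

**Theorem 4.** *Let $\mathcal X=[0,1]^d$ and let the noise be independent $\mathcal N(0,\rho^2)$. Fix any policy, which may be randomized and may depend on $T$. The set of payouts $\mu\in\mathrm{Lip}_\beta$ such that*
$$\mathbb P_\mu\Big(R_T\ge\frac{\mathcal R(T)}{(\ln\ln T)^{3d}}\Big)\ge\frac12\quad\text{for infinitely many }T$$
*is not shy.*

Take $\beta=\infty$. Theorem 3(c) gives the rate $\sqrt T\ln^2T$ of [8] for almost every payout when $d\le7$, with a constant independent of the horizon. Theorem 4 rules this out for every policy when $d\ge9$ and $\delta<1/2$.

## 5 Conclusion

Up to powers of $\ln\ln T$, the best regret that can be guaranteed for almost every Lipschitz payout is $\mathcal R(T)$. A localized Quick-Draw policy attains it together with the minimax exponent. The constants are large and we have run no experiments, so the results concern asymptotic rates. The exact power of $\ln\ln T$ remains open, and with it the borderline case $d=8$. So does the sharp rate on non-Euclidean metric spaces.

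## A Proofs

Notation introduced in a subsection is local to it.

### A.1 Proof of Theorem 1

Fix $j$, $I$ and a rank $i$. Put $h=2^{-j}$ and $\Lambda=\ln(i^2/\delta_j)\ge1/2$. Let $\nu_s=\hat\sigma_s^{-2}$ in the rounds where the cell of this rank is selected, and $\nu_s=0$ otherwise. These weights are determined before $\varepsilon_s$, and $\rho^2\nu_s^2\le\nu_s$.

For the running sums $S=\sum\nu_s\varepsilon_s$ and $W=\sum\nu_s$, both $\exp(\pm hS-h^2W/2)$ are therefore nonnegative supermartingales. By the maximal inequality, outside an event of probability $2e^{-\Lambda-u}$, we have at all times
$$|S|\le hW/2+(\Lambda+u)/h.$$
At the split, $W\ge2\Lambda/h^2$, so $|S|/W\le h+uh$. Also, $\hat\mu_Q-S/W$ is an average of values of $\mu$ on $Q$, and these differ from one another by at most $(b-1)h$. Summing the probabilities $2\delta_je^{-u}/i^2$ over $i$ finishes the proof. ∎

### A.2 Proof of Theorem 2

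For integers $k,l\ge1$, let $g_{k,l}$ be independent functions given by Lemma 2 below, with $J=2^k$, $\delta=2^{-k-l}$ and Lipschitz bound $\lambda/(6k^2l^2)$. Put $g=\sum g_{k,l}$. The series converges in norm, uniformly over outcomes, and $\|g\|\le(\lambda/3)(\pi^2/6)^2\le\lambda$. The range of $g$ is a continuous image of a product of finite sets, so it is compact.

Fix $l$. For each $k$, condition on all summands other than $g_{k,l}$ and absorb them into $f$. By Lemma 2 and a union bound over $k$, with probability at least $1-2^{-l}$,
$$N_i(f+g)\le C\big(2^{k/2}k^8l^8/\lambda\big)^d\qquad\text{for all }k\ge1\text{ and }i\le2^k.$$
Taking the least $k\ge1$ with $2^k\ge i$ gives the tail bound.

Hence $\sup_f\mathbb EA(f+g)^2<\infty$. By Fubini's theorem, $\mathbb E\bar A(\mu+g)<\infty$ for every $\mu\in\mathrm{Lip}_\beta$. Each $N_j$ is upper semicontinuous for the supremum norm, so $\{\bar A=\infty\}$ is Borel. The law of $g$ shows that it is shy. ∎

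**Lemma 2.** *Let $J\ge2$ be an integer, $\delta\in(0,1/2]$ and $\lambda\in(0,1]$. There is a random function $g$, drawn from a finite set of $\lambda$-Lipschitz functions bounded by $\lambda$, such that for every continuous $f$, with probability at least $1-\delta$,*
$$N_i(f+g)\le C\big(\sqrt J\,\ln^6(J/\delta)/\lambda\big)^d\qquad\text{for all }0\le i\le J.$$

*Proof.* Let $B=\lceil C_0\ln(J/\delta)\rceil$, where $C_0$ is large in terms of $d$. Put
$$q=3B,\qquad s_j=q^{-j},\qquad a=\lambda/(B^3\sqrt J),$$
and fix an integer $P>q^J+2\sqrt{2B}$. For $j=1,\dots,J$, draw the following independently:

- a shift $u_j$, uniform on $[0,P)^d$;
- for each $z\in(\mathbb Z/P)^d$, a height $\xi_{j,z}$, equal to the minimum of $B$ and a standard exponential variable.

Extend the heights periodically to $\mathbb Z^d$. Site $z$ of layer $j$ has position $x_{j,z}=s_j(z-u_j)$. Define
$$G_j(x)=as_j\max_{z\in\mathbb Z^d}\Big\{\xi_{j,z}-\frac{|x-x_{j,z}|^2}{s_j^2}\Big\},\qquad G=\sum_{j=1}^JG_j,\qquad \tilde g(x)=\min_{x'\in\mathcal X}\{G(x')+\lambda|x-x'|\}.$$
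A site attaining the maximum is *active* at $x$. Comparison with the nearest site shows that an active site is within $\sqrt{2B}s_j$ of $x$, and that $|G_j|\le Bas_j$.

The function $\tilde g$ is $\lambda$-Lipschitz, bounded by $\lambda$, and at most $G$. By the Arzelà–Ascoli theorem, the $\lambda$-Lipschitz functions bounded by $\lambda$ contain a finite $2^{-J}$-net for the supremum norm. Let $g$ be the first member of this net within $2^{-J}$ of $\tilde g$.

Now fix $f$, and put $F=f+G$ and $H=\max_{\mathcal X}F$.

*Step 1: each layer has few competing sites.* Fix $j$. For each site within $\sqrt{2B}s_j$ of $\mathcal X$, set
$$V_z=\max\Big\{\frac{F(x)-G_j(x)}{as_j}-\frac{|x-x_{j,z}|^2}{s_j^2}:\ x\in\mathcal X,\ |x-x_{j,z}|\le\sqrt{2B}s_j\Big\}.$$
These sites are distinct modulo $P$, and the $V_z$ do not depend on the heights of layer $j$. Moreover, $H/(as_j)=\max_z(V_z+\xi_{j,z})$.

Call $z$ a *winner* if $V_z+\xi_{j,z}$ is within $1$ of this maximum. Call it a *candidate* if $V_z\ge\max V-B-1$. Every winner is a candidate. A site active at an $as_j$-optimal point of $F$ is a winner, so
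$$\text{every }as_j\text{-optimal point of }F\text{ is within }\sqrt{2B}s_j\text{ of a winner of layer }j.\tag{1}$$

Let $E_j$ be the event that layer $j$ has at most $B$ winners, and let $E_0$ be the sure event. If $j\ge2$ and $z$ is a candidate, the point $x$ attaining $V_z$ satisfies
$$F(x)\ge as_jV_z\ge H-(2B+1)as_j\ge H-as_{j-1}.$$
By (1), on $E_{j-1}$ the number of candidates is thus at most $B(2\sqrt{2B}(q+1)+1)^d\le B^{3d}$. For $j=1$, the same bound follows by counting all the sites considered.

The candidate set does not depend on the heights of layer $j$. Condition on all other variables, and suppose there are at most $B^{3d}$ candidates. The chance that some candidate's exponential variable was truncated is at most $B^{3d}e^{-B}$. Applying Lemma 3 to the untruncated variables gives
$$\mathbb P(E_{j-1}\setminus E_j)\le B^{3d}e^{-B}+(1-1/e)^B\le\delta/(2J).$$
So all the $E_j$ hold with probability at least $1-\delta/2$.

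*Step 2: the gradients cancel at the maximizer.* Condition on all heights. As a function of $(u_1,\dots,u_J)$, the maximum $H$ is Lipschitz and $P$-periodic in each coordinate. Also, $H/(as_j)+|u_j|^2$ is a supremum of affine functions of $u_j$, and is therefore convex in $u_j$.

Almost surely $H$ is differentiable. Put $v_j=\nabla_{u_j}H/(as_j)$. Take a maximizer $x^*$ of $F$ and a site $z_j$ active at $x^*$ in each layer. Holding these fixed while the shifts vary gives a smooth lower bound for $H$ that is tight at the current shifts. Its gradient must equal that of $H$, so $v_j=-2(x^*-x_{j,z_j})/s_j$. Consequently $|v_j|\le3\sqrt B$, and for all $x$,
$$G_j(x)\ge G_j(x^*)+a\langle v_j,x-x^*\rangle-a|x-x^*|^2/s_j.\tag{2}$$

Let $\mathcal G_k$ be the $\sigma$-field generated by the shifts of index at most $k$. Put $\bar v_j=\mathbb E[v_j\mid\mathcal G_{j+B-1}]$ and
$$\varphi=\frac{H-\mathbb E[H\mid\mathcal G_{j+B-1}]}{as_j}.$$
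Then $\nabla_{u_j}\varphi=v_j-\bar v_j$ almost everywhere. Since $|G_i|\le Bas_i$, we also have $|\varphi|\le4Bq^{-B}$.

Along one coordinate of $u_j$, the function $\varphi$ is a difference of two periodic functions whose distributional second derivatives are at least $-2$. Each of these derivatives is a measure with integral zero over a period, so its total variation there is at most $4P$. Integration by parts gives
$$\frac1P\int_0^P(\varphi')^2=-\frac1P\int_0^P\varphi\,d\varphi'\le8\|\varphi\|_\infty.$$
Therefore $\mathbb E|v_j-\bar v_j|^2\le32dBq^{-B}$. By Markov's inequality, $\sum_j|v_j-\bar v_j|\le1$ outside an event of probability $J(32dBq^{-B})^{1/2}\le\delta/4$.

By periodicity, $v_j$ integrates to zero over $u_j$, so $\mathbb E[\bar v_j\mid\mathcal G_{j-1}]=0$. Also, $\bar v_{j-B}$ is $\mathcal G_{j-1}$-measurable. Within each residue class of $j$ modulo $B$, the $\bar v_j$ are thus martingale differences bounded by $3\sqrt B$.

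Apply the maximal Azuma–Hoeffding inequality to each class and each coordinate. Outside an event of probability $2dBe^{-B}\le\delta/4$, all their partial sums are at most $5B\sqrt J$ in absolute value. Hence, with probability at least $1-\delta/2$,
$$\max_{k\le J}\Big|\sum_{j\le k}v_j\Big|\le1+5\sqrt d\,B^2\sqrt J.\tag{3}$$

*Step 3: replacing $G$ by $\tilde g$ preserves the maximum.* Assume (3). For $x\ne x^*$, let $k$ be the number of layers with $s_j\ge|x-x^*|$. Use (2) for $j\le k$ and $|G_j|\le Bas_j$ for $j>k$. Summing the geometric series gives
$$G(x)-G(x^*)\ge-a|x-x^*|\Big(\Big|\sum_{j\le k}v_j\Big|+2+4B\Big)\ge-\lambda|x-x^*|.$$
Thus $\tilde g(x^*)=G(x^*)$. Since $\tilde g\le G$, we get $\max(f+\tilde g)=H$, and every $r$-optimal point of $f+\tilde g$ is $r$-optimal for $F$. For $r=2^{-i}\ge2^{-J}$, every $r$-optimal point of $f+g$ is therefore $3r$-optimal for $F$.

*Step 4: counting.* Assume also that all the $E_j$ hold. If $as_1\ge3r$, take the largest $j\le J$ with $as_j\ge3r$. Then $s_j<3qr/a$; for $j=J$ this follows from $r\ge2^{-J}$. By (1), the $3r$-optimal points of $F$ lie in $B$ balls of radius $3q\sqrt{2B}\,r/a$. If $as_1<3r$, one such ball covers the whole cube. In both cases,
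$$N_i(f+g)\le B\big(6q\sqrt{2B}/a+2\big)^d\le C\big(B^6\sqrt J/\lambda\big)^d.\qquad∎$$

**Lemma 3** (cf. [13]). *Add independent standard exponential variables to finitely many real numbers $V_z$. For an integer $B\ge1$, the probability that more than $B$ of the sums lie within $1$ of the largest is at most $(1-1/e)^B$.*

*Proof.* We may assume there are more than $B$ sums. Condition on the set of indices of the $B$ largest and on the values of all the others. Let $\tau$ be the largest of the others. By memorylessness, the top $B$ sums are independent, each distributed as $\max(V_z,\tau)$ plus a standard exponential. The event requires that none of them exceed $\tau+1$. ∎

### A.3 Proof of regret bounds

**Proof of Lemma 1.** At depth $0$, use $r_t\le1$. Otherwise, some active cell contains an optimal arm at time $\theta_t$, and its index is at least $\max_x\mu(x,\theta_t)-Z_t$. The parent of $Q$ has side $2h_Q$, so the index of $Q$ is at most $\mu(x_t,\theta_t)+4bh_Q+Z_t$. The claim follows because $Q$ has the largest index. ∎

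**Proof of Theorem 3.** The *gap* of $(x,\theta)$ is $\max\mu(\cdot,\theta)-\mu(x,\theta)$. For a slab $I$ of depth $j$, let $M_{j,I}\ge1$ count the cells of this depth and slab that contain a point with gap at most $6b2^{-j}$.

The gap of an arm varies by at most $2L2^{-j}$ over $I$. So, at every $\theta\in I$, each counted cell contains an $8b2^{-j}$-optimal arm. Passing to dyadic ancestors $\lceil\log_2 8b\rceil$ generations up gives
$$M_{j,I}\le\min\Big\{2^{jd},\ C\psi(j)\inf_{\theta\in I}A(\mu(\cdot,\theta))\Big\}.\tag{4}$$
For depths too small to have such ancestors, the bound is trivial.

Call $(j,I)$ *clean* if $Z_t\le2^{-j}$ in every round of $I$. In that case Lemma 1 shows that every selected cell of this depth and slab is counted by $M_{j,I}$. Its rank is then at most $M_{j,I}$. Each selection adds at least $1/C$ to $\hat\Sigma_Q^{-2}$, so the cell is selected at most $C4^j\ln(M_{j,I}/\delta_j)$ times.

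Let $n_I$ be the number of rounds in $I$. Summing Lemma 1 gives, for every integer $k\ge0$,
$$R_T\le CT2^{-k}+C\sum_{j<k}\sum_I2^jM_{j,I}\ln\frac{M_{j,I}}{\delta_j}+2\sum_tZ_t+C\sum_{(j,I)\text{ not clean}}2^{-j}n_I.\tag{5}$$

For the default confidence levels, $\sum_j2^{-j}\delta_j\le CT^{-1/p}$. Theorem 1 then gives $\mathbb EZ_t\le CT^{-1/p}$. It also bounds the probability that $(j,I)$ is not clean by
$$4\sum_{j'\le j}\delta_{j'}+4\sum_{j'>j}2^{1+(j'-j)/\beta}\,\delta_{j'}\exp(-2^{j'-j})\le C4^jT^{-2/p}.$$
This probability is also at most $1$, and hence at most $C\delta_j$. The last two terms of (5) therefore have expectation at most $CT^{1-1/p}$.

(a) There are at most $2^{1+j/\beta}$ slabs of depth $j$. Take the least $k\ge0$ with $2^k\ge(T/\ln T)^{1/(d+p)}$. By (4), the second term of (5) is at most $C2^{k(d+p-1)}\ln T$. This proves (a).

(b) By (4),
$$\sum_IM_{j,I}\ln(M_{j,I}/\delta_j)\le C\bar A(\mu)\,2^{j/\beta}\psi(j)\ln(\psi(j)/\delta_j).$$
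Put $\Psi=\psi(\lceil\log_2T\rceil)$, and take the least $k\ge0$ with $2^k\ge(T/\Psi)^{1/p}$. For $j<k$, we have $\psi(j)\le\Psi$ and $\ln(\psi(j)/\delta_j)\le C(k-j+\ln\Psi)$. The first two terms of (5) are thus at most
$$C\bar A(\mu)\,T^{1-1/p}\Psi^{1/p}\ln\Psi.$$
Since $8d/p+1\le5d$, this proves (b).

(c) Here $4\sum_j\delta_j\le\delta$. With probability at least $1-\delta$, all the $Z_{j,I}$ vanish, and so do the last two terms of (5) for every $T$. Take the least $k\ge0$ with $4^k\ge T/(\Psi\ln(e/\delta))$. For $j<k$, we have $\ln(\psi(j)/\delta_j)\le C\ln(e/\delta)\ln\Psi$. Hence $R_T\le C\bar A(\mu)\sqrt{T\Psi\ln(e/\delta)}\,\ln\Psi$. ∎

### A.4 Proof of Theorem 4

We construct a random $f$ such that, for each fixed $g$ with $\|g\|\le1$, a rescaling of $f+g$ is hard at infinitely many horizons with probability at least $1/2$.

*Parameters.* The construction has epochs $k=1,2,\dots$. Epoch $k$ has an integer parameter $K=K_k$. Suppressing the index $k$, put
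$$m=2^K,\qquad n=m^2K^4,\qquad \zeta=(mK)^{-2},\qquad \kappa=n^{-2d-6},\qquad \Gamma=\zeta\mathbb Z^d\cap[-2,2]^d.$$
Choose $K_1$ large in terms of $d,\beta,\rho$. Then choose $K_{k+1}\ge2K_k$ so that $\kappa_{k+1}\le\kappa_k^{2n_k+1}$. We have $|\Gamma|\le n^d$. The *class* of $z\in\Gamma$ is $z/\zeta$ modulo $m$, so there are $m^d$ classes.

For $i\le n+1$, put $w_i=\kappa^{2i-1}$ and $s_i=\kappa^{2i}$. For each stage $i\le n$ of each epoch, draw independently:

- a shift $u_i$, uniform on $[-w_i/2,w_i/2]^d$;
- a dilation $\tau_i$, uniform on $[s_i/n,s_i]$;
- tie-breakers $\xi_{i,z}$ for $z\in\Gamma$, uniform on $[0,1]$.

Set $c_i(z)=-|z|^2/2+\xi_{i,z}/n$. Independently, draw a *terminal stage* $i^*$ of the epoch uniformly from $\{1,\dots,n\}$. Discard the later stages of the epoch, and replace $\tau_{i^*}$ by $s_{i^*}$.

*The base function.* A *path* $\mathbf z$ chooses a grid point at each retained stage of each epoch. Let $x_0$ be the center of the cube. Summing over all retained stages, define
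$$x(\mathbf z)=x_0+\sum(u_i+\tau_iz_i),\qquad c(\mathbf z)=\sum\tau_ic_i(z_i),\qquad f_0(x)=\sup_{\mathbf z}\{c(\mathbf z)-2|x-x(\mathbf z)|\}.$$
The stages after stage $i$, including those of later epochs, contribute at most $C\kappa s_i$ to either sum. All partial positions stay within $C\kappa_1$ of $x_0$.

*The hidden bumps.* For epoch $k$, put
$$\eta=\zeta s_{i^*},\qquad \epsilon=\eta/K=Ks_{i^*}/n.$$
An *anchor* is a partial sum of some $x(\mathbf z)$ through the terminal stage of this epoch. Its class is that of $z_{i^*}$.

Distinct initial segments give anchors at least $\eta$ apart. This is clear if they first differ at the terminal stage. If they first differ at an earlier stage $i$ of any epoch, then, with that epoch's parameters, the distance is at least $s_i/n^2-C\kappa s_i\ge\kappa s_i$, which is at least $\eta$. Also, each $x(\mathbf z)$ is within $\eta/4$ of its anchor.

For a class $\sigma$, define
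$$\phi^\sigma(x)=\epsilon\sum_{\text{anchors }x'\text{ of class }\sigma}\min\{1,(2-4|x-x'|/\eta)_+\}.$$
This function is $(4/K)$-Lipschitz, and the sets $\{\phi^\sigma>0\}$ are disjoint.

Cut $(0,1]$ into $B=\lceil\eta^{-1/\beta}\rceil$ equal half-open blocks, and give each an independent uniform class $\sigma$. On that block, put $\phi_k(x,\theta)=\chi(\theta)\phi^\sigma(x)$. Here $\chi\equiv1$ if $\beta=\infty$, and $\chi(\theta)=\min\{1,400\operatorname{dist}(B\theta,\mathbb Z)\}$ otherwise. In the second case, $\chi$ vanishes at the ends of the blocks and has $\beta$-Hölder constant at most $C/\eta$.

Thus $\|\phi_k\|\le C/K_k$, and $\sum_k\|\phi_k\|\le1$. Set $f=f_0+\sum_k\phi_k$, so that $\|f\|\le C$. Fix a constant $\lambda\in(0,1]$ small enough that
$$\mu=\tfrac12+\lambda(f+g)$$
is a payout whenever $\|g\|\le1$. Fix such a $g$. The horizon of epoch $k$ is $T=BT_w$, where the integer $T_w=m^d\eta^{-2}$ is the number of rounds in a block.

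*Step 1: missing the bump is costly.* Draw $\theta$ uniformly from $(0,1]$, independently of everything else. Then $t=\lceil\theta T\rceil$ is a uniform round, and $\mathbb P(\chi(\theta)<1)\le1/200$. By Lemma 4 below, with probability at least $15/16$, deleting $\phi_k$ lowers the maximum of $f+g$ at time $\theta$ by at least $\epsilon/2$.

If $\beta\le1$, passing from $\theta$ to $\theta_t$ changes each maximum by at most $CT^{-\beta}\le CK2^{-\beta K}\epsilon\le\epsilon/8$. If $\beta=\infty$, nothing changes. On this event, either $\phi_k(x_t,\theta_t)>0$ or $r_t\ge\lambda\epsilon/4$.

*Step 2: the bump is rarely found.* Condition on the whole construction except the class $\sigma$ of one block of epoch $k$. Let $\mathbb P_\sigma$ be the law of the interaction up to the end of that block. Let $\mathbb P_0$ be the same law with $\phi_k$ deleted on that block. Let $Y_\sigma$ count the rounds of the block with $\phi^\sigma(x_t)>0$.

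We have $\sum_\sigma Y_\sigma\le T_w$, and the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)\le\lambda^2\epsilon^2\,\mathbb E_0Y_\sigma/(2\rho^2)$. By the inequalities of Pinsker and Jensen,
$$\frac1{m^d}\sum_\sigma\frac{\mathbb E_\sigma Y_\sigma}{T_w}\le\frac1{m^d}+\frac{\lambda\epsilon}{2\rho}\sqrt{\frac{T_w}{m^d}}=\frac1{m^d}+\frac{\lambda}{2\rho K}\le\frac1{16}.$$
Together with Step 1, this shows that the expected fraction of rounds with $r_t<\lambda\epsilon/4$ is at most $1/8$. Now apply Markov's inequality and use $T\ge m^d\eta^{-p}$. With probability at least $3/4$ over the construction and the interaction,
$$R_T\ge\frac{\lambda\epsilon T}8\ge\frac\lambda8\,T^{1-1/p}\,\frac{m^{d/p}}K.\tag{6}$$

*Step 3: the rate.* We have $\ln T\le Cn\ln n\le X$, where $X=C'm^2K^5$ for a constant $C'\ge1$. Since $K\le\ln X$ and $5d/(2p)+1\le9d/4$,
$$m^{d/p}/K\ge C^{-1}X^{d/(2p)}(\ln X)^{-9d/4}.$$
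The right side is increasing for large $X$, and $T\ge m\to\infty$ as $k\to\infty$. For all large $k$ we may therefore replace $X$ by $\ln T$. Then (6) gives $R_T\ge\mathcal R(T)/(\ln\ln T)^{3d}$.

It follows that, for each large $k$, the construction has probability at least $1/2$ of producing a $\mu$ for which this inequality has $\mathbb P_\mu$-probability at least $1/2$. Let $\mathcal B$ be the set in the theorem. By the reverse Fatou lemma, $\mathbb P(\mu\in\mathcal B)\ge1/2$.

*Step 4: $\mathcal B$ is not shy.* For fixed $T$, the probability in the theorem is upper semicontinuous in $\mu$ for the supremum norm. Hence $\mathcal B$ is Borel in the separable space of continuous functions, and Fubini's theorem applies.

Let $\nu$ be any compactly supported probability measure on $\mathrm{Lip}_\beta$, and take $g_0$ in its support. The ball $\{g':\|g'-g_0\|\le\lambda\}$ has positive measure. For each $g'$ in it, taking $g=(g'-g_0)/\lambda$ above shows that $\frac12+\lambda f-g_0+g'\in\mathcal B$ with probability at least $1/2$. So some outcome $f$ satisfies
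$$\nu\big(\mathcal B-(\tfrac12+\lambda f-g_0)\big)>0.\qquad∎$$

**Lemma 4.** *Fix $g$ with $\|g\|\le1$, a time $\theta$ and an epoch $k$. Outside an event of probability $C/K_1$,*
$$\max_x(f+g)(x,\theta)-\max_x(f-\phi_k+g)(x,\theta)\ge\big(\chi(\theta)-\tfrac12\big)\epsilon.$$

*Proof.* We suppress $\theta$. The function $g+\sum_{k'}\phi_{k'}$ is $2$-Lipschitz. Exchanging the suprema over $x$ and $\mathbf z$ therefore gives
$$\max(f+g)=\sup_{\mathbf z}V(\mathbf z),\qquad V(\mathbf z)=c(\mathbf z)+\Big(g+\sum_{k'}\phi_{k'}\Big)(x(\mathbf z)).$$
The same identity holds with $\phi_k$ deleted.

*Reduction to a greedy path.* Within an epoch, let $g_i(x)$ be the average of $g$ over the cube of side $w_i$ centered at $x$. Then $|g_i-g|\le Cw_i$ and $|\nabla g_i|\le1$, and $\nabla g_i$ is $(C/w_i)$-Lipschitz.

Define the greedy path stage by stage. If it has reached position $a_i$ before stage $i$, it chooses a grid point $z$ that maximizes the score
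$$S_i(z)=g_{i+1}(a_i+u_i+\tau_iz)+\tau_ic_i(z).$$
At a terminal stage, that epoch's bonus $\chi\epsilon$ is added to the score of each point in the hidden class.

Consider the paths that are greedy before stage $i$. Bumps with an earlier terminal stage take the same values on all of them. Bumps with a later terminal stage have total height at most $C\kappa s_i$. So, on these paths,
$$V(\mathbf z)=\text{constant}+\text{score of }z_i+\mathcal O(\kappa s_i).\tag{7}$$
Through the terminal stage of epoch $k$, this remains true with the same constant when $\phi_k$ and its bonus are deleted.

Because of the tie-breakers, two given scores at stage $i$ are within $n\kappa s_i$ of each other with probability at most $2n^3\kappa$. Take a union bound over pairs, stages and epochs. Outside an event of probability $\sum_{k'}n_{k'}^{-2}\le C/K_1$, every greedy choice wins by more than $n\kappa s_i$. By (7), both suprema can then be restricted to paths that are greedy before the terminal stage $i^*$ of epoch $k$.

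Let $\sigma$ be the hidden class of epoch $k$ at time $\theta$. Using the scores without the bonus, put
$$D=\max_zS_{i^*}(z)-\max_{z\text{ of class }\sigma}S_{i^*}(z)\ge0.$$
By (7), the difference in the lemma is at least $\chi\epsilon-D-C\kappa s_{i^*}$, and $C\kappa s_{i^*}\le\epsilon/4$. Recall that $\epsilon=Ks_{i^*}/n$. Markov's inequality will give $\mathbb P(D>\epsilon/4)\le C/K$, and so finish the proof, once we show
$$\mathbb E[D/s_{i^*}]\le C/n.\tag{8}$$

*Proof of (8).* Condition on the earlier epochs and on $\sigma$; these are independent of $i^*$ and of the stage variables of epoch $k$. Run the greedy rule through all $n$ stages of epoch $k$, with the original random dilations and no bonus. This gives positions $a_1,\dots,a_{n+1}$ that are independent of $i^*$. They agree with the true greedy positions for $i\le i^*$.

Put $v_i=\nabla g_i(a_i)$. Since $|v_i|\le1$, we can choose $\hat z_i\in\Gamma$ of class $\sigma$, depending only on $v_i$, with
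$$|\hat z_i-v_i|^2\le d(m\zeta)^2=d/n.$$
Consider a discrete version of the Hopf–Lax envelope,
$$\Phi_i(\tau)=\max_{z\in\Gamma}\{g_{i+1}(a_i+u_i+\tau z)+\tau c_i(z)\},$$
and set
$$D_i=\Phi_i(s_i)-g_{i+1}(a_i+u_i+s_i\hat z_i)-s_ic_i(\hat z_i).$$
Then $D\le D_{i^*}$.

The function $\Phi_i$ is Lipschitz. For almost every $\tau$ and any maximizer $z$, writing $v=\nabla g_{i+1}(a_i+u_i+\tau z)$, we have
$$\Phi_i'(\tau)=\langle v,z\rangle-\tfrac12|z|^2+\xi_{i,z}/n\le\tfrac12|v|^2+1/n.$$
At $\tau=\tau_i$, the greedy choice gives $v=v_{i+1}$. Let $\mathbb E_i$ denote expectation given the stages before $i$. Integrate over $[0,s_i]$, using $|v|\le1$ on $[0,s_i/n]$ and the uniform law of $\tau_i$ on the rest. This yields
$$\mathbb E_i[\Phi_i(s_i)-\Phi_i(0)]\le s_i\big(\tfrac12\mathbb E_i|v_{i+1}|^2+2/n\big).$$

On the other hand, averaging over $u_i$ and then expanding $g_i$ at $a_i$ gives
$$\mathbb E_i[g_{i+1}(a_i+u_i+s_i\hat z_i)-\Phi_i(0)]=g_i(a_i+s_i\hat z_i)-g_i(a_i)+\mathcal O(w_{i+1})=s_i\langle v_i,\hat z_i\rangle+\mathcal O(\kappa s_i),$$
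because $w_{i+1}=s_i^2/w_i=\kappa s_i$. Subtracting and completing the square, we obtain
$$\frac{\mathbb E_iD_i}{s_i}\le\tfrac12\big(\mathbb E_i|v_{i+1}|^2-|v_i|^2\big)+\tfrac12|\hat z_i-v_i|^2+\frac Cn.$$
Take expectations and average over $i=1,\dots,n$. The first term telescopes and contributes at most $1/(2n)$. The second is at most $d/(2n)$. Since $i^*$ is uniform and independent of the $D_i$, this proves (8). ∎
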